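\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\begin{center}
{\Large On Sidon exponents of sets of characters and norms in exponential type Orlicz spaces}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We prove that, in every discrete abelian group and for $1\le r<2$, an $r$-Rider set is $s$-Sidon for all $s>r$. No claim is made about $s=r$.
It follows that the union of two $r$-Sidon sets is $s$-Sidon for all $s>r$. It also follows that the Sidon exponent of a set of characters is determined by Hoeffding type inequalities in the Orlicz space generated by $\exp(|x|^p)-1$, for any fixed $p\ge 2$.
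The proof rests on a lower estimate of the uniform norm which holds for all trigonometric polynomials.
As an example we show that the set $\{2^a3^b\}$ has Sidon exponent $4/3$.
\end{abstract}

\section{Introduction}
Tails of sums of bounded random variables are conveniently measured by the Luxemburg norms $\|\cdot\|_{\psi_p}$ of the functions $\psi_p(x)=\exp(|x|^p)-1$, $p\ge 1$. For centered variables one may use the moment generating function instead. Let $\varphi_p(x)$ equal $x^2/2$ for $|x|\le 1$ and $|x|^p/p-1/p+1/2$ for $|x|>1$, the latter being read as $\infty$ if $p=\infty$. Zajkowski \cite{Z} showed that on centered real variables $\|\cdot\|_{\psi_p}$ is equivalent to the norm
$$
\tau_{\varphi_p}(X)=\inf\big\{K>0:\ \E\exp(tX)\le\exp\varphi_{p'}(Kt)\ \text{ for all } t\in\mathbb{R}\big\},
$$
where $1/p+1/p'=1$. His paper ends with two estimates of such norms for a sum $\sum a_kX_k$ with $|X_k|\le 1$. For independent summands Hoeffding's inequality \cite{Hoeff} gives a bound by the $\ell_2$-norm of the coefficients. For arbitrary summands the triangle inequality gives a bound by their $\ell_1$-norm. It is natural to ask which dependent systems satisfy the intermediate estimates. We study this question for characters, the setting of Kahane's original work on sub-gaussian variables \cite{Kahane}.

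Let $G$ be a compact abelian group with its Haar probability measure, and let $\Gamma$ be the dual group, written additively. For $\Lambda\subset\Gamma$ let $\Pol_\Lambda$ be the space of trigonometric polynomials with spectrum in $\Lambda$. Put
$$
[\![f]\!]=\E\Big\|\sum_\gamma\varepsilon_\gamma\hat f(\gamma)\gamma\Big\|_\infty,
$$
where the $\varepsilon_\gamma$ are independent symmetric signs. Let us recall that $\Lambda$ is called \emph{$r$-Sidon} if $\|\hat f\|_r\le C\|f\|_\infty$ on $\Pol_\Lambda$ (see \cite{BP,ER}), and \emph{$r$-Rider} if $\|\hat f\|_r\le C[\![f]\!]$ on $\Pol_\Lambda$. The first property implies the second. The \emph{Sidon exponent} of $\Lambda$ is the infimum of those $r\ge 1$ for which $\Lambda$ is $r$-Sidon.

The case $r=1$ is classical. Drury \cite{Drury} proved that the union of two $1$-Sidon sets is $1$-Sidon, and Rider \cite{Rider} that $1$-Rider sets are $1$-Sidon. By theorems of Rudin \cite{Rudin} and Pisier \cite{Pisier}, these are exactly the sets for which $\|f\|_{\psi_2}\le C\|\hat f\|_2$ on $\Pol_\Lambda$.

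For $1<r<2$ the Rider sets are well understood. A set $J\subset\Gamma$ is \emph{quasi-independent} if no finite sum $\sum_{\gamma\in J}\theta_\gamma\gamma$ with $\theta_\gamma\in\{0,\pm1\}$, not all zero, vanishes. For finite $A\subset\Gamma$ let $d(A)$ be the largest size of a quasi-independent subset of $A$. Let $1\le r<2$ and $\beta=r/(2-r)$. Rodr\'{\i}guez-Piazza \cite{RP} proved that $\Lambda$ is $r$-Rider if and only if there is a constant $C_0$ such that
\begin{equation}
\label{dim}
|A|\le C_0\big(1+d(A)\big)^\beta\quad\text{for all finite } A\subset\Lambda.
\end{equation}
For each $p\ge2$ this is also equivalent to $\|f\|_{\psi_p}\le C\|\hat f\|_t$ on $\Pol_\Lambda$, where $1/t=1-1/(p\beta)$; see \cite[Th. 4.3]{LLQR}. Hence, if $0\notin\Lambda$, it is equivalent to the intermediate Hoeffding inequality
\begin{equation}
\label{hoef}
\tau_{\varphi_p}(\re f)\le C\|\hat f\|_t\quad (f\in\Pol_\Lambda),\qquad \frac1t=1-\frac1{p\beta}.
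\end{equation}

Much less is known about the passage from random signs to all signs. The question whether $r$-Rider sets are $r$-Sidon is recorded in \cite{LQR,LLQR}, and the union problem for $r$-Sidon sets in \cite{Blei2}, for instance. The best general result that we know in the positive direction is due to Lef\`evre and Rodr\'{\i}guez-Piazza \cite{LRP}: if $r<4/3$, then an $r$-Rider set is $s$-Sidon for all $s>r/(2-r)$. For $r\ge4/3$ it gives no exponent below $2$.

In the main Theorem \ref{main} we show that, for every $r\in[1,2)$, an $r$-Rider set is $s$-Sidon for all $s>r$. This range cannot be extended below $r$ (see \cite{Blei1}), and we do not treat the endpoint $s=r$. Thus the theorems of Drury, Rider and Pisier hold for every exponent with an arbitrarily small loss (Corollary \ref{char}). In particular, the Sidon exponent of any set can be read off from (\ref{dim}) or (\ref{hoef}).

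The central step is Theorem \ref{lower}, which turns upper estimates of moments into lower estimates of the uniform norm. It shows, for example, that if the $\psi_p$-norm is equivalent to the $L_2$-norm on $\Pol_\Lambda$, then no choice of signs beats random signs by more than a power of the logarithm of the number of terms (Corollary \ref{signs}).

\section{Norms on $\Pol_\Lambda$-spaces}
We first estimate moments of polynomials with spectrum in a Rider set, and then pass to the uniform norm. Logarithms are natural. The letters $H$ and $I$ denote Shannon entropy and mutual information of finitely valued random variables. Constants $C$ may change from line to line. They depend only on $\beta$ and $C_0$ where (\ref{dim}) is assumed, and otherwise they are absolute unless a dependence is indicated.

\begin{defn}
For a finite nonempty set $A\subset\Gamma$ and $n\ge2$, let $B_n(A)$ be the least constant such that $\|h\|_n\le B_n(A)\|h\|_2$ for all $h\in\Pol_A$.
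The \emph{affinity} of two finitely supported probability measures $P,Q$ on $\Gamma$ is the function
$$
\alpha(\gamma)=\sum_{S\in\Gamma}\sqrt{P(S)Q(S+\gamma)}\in[0,1].
$$
\end{defn}

The following is a form of Chang's lemma \cite{Chang}, with the usual proof by Rudin's inequality.

\begin{lem}
\label{chang}
Let each of $P,Q$ be supported on at most $e^W$ points, where $W\ge2$. Then $d(\{\alpha\ge\delta\})\le CW/\delta^2$ for every $\delta>0$.
\end{lem}
\begin{proof}
Let $J\subset\{\alpha\ge\delta\}$ be quasi-independent and $h=\sum_{\gamma\in J}\gamma$. By convexity and quasi-independence,
$$
\E\exp(t\re h)\le\E\prod_{\gamma\in J}(\cosh t+\sinh t\,\re\gamma)=(\cosh t)^{|J|}\le\exp(|J|t^2/2).
$$
The same holds for $\im h$. Both variables therefore have $\tau_{\varphi_2}$-norm at most $\sqrt{|J|}$, and so $\|h\|_W\le C\sqrt{W|J|}$. The function
$$
F=\overline{\Big(\sum_S\sqrt{P(S)}\,S\Big)}\,\Big(\sum_T\sqrt{Q(T)}\,T\Big)
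$$
satisfies $\hat F=\alpha$, $\|F\|_1\le1$ and $\|F\|_\infty\le e^W$. Hence $\|F\|_{W/(W-1)}\le e$, and H\"older's inequality gives $\delta|J|\le\int F\bar h\le C\sqrt{W|J|}$.
\end{proof}

Let us note that if $\Lambda$ satisfies (\ref{dim}), then so does $\Lambda\cup(-\Lambda)$, with the constant $2C_0$.

\begin{lem}
\label{entropy}
Let $\Lambda$ satisfy (\ref{dim}). Let $X$, $U$ and $V=U+X$ be random elements of $\Gamma$ such that $X\in\Lambda\cup(-\Lambda)$ and each of $U,V$ takes at most $e^W$ values, where $W\ge2$. Then
$$
H(X)\le\beta I(X;U)+\beta I(X;V)+C\log W.
$$
\end{lem}
\begin{proof}
Let $\alpha$ be the affinity of the laws $P$ of $U$ and $Q$ of $V$, and let $R_\gamma$ be the law of $U$ given $X=\gamma$. Since
$$
\E\Big[\frac{\sqrt{P(U)Q(U+X)}}{R_X(U)}\ \Big|\ X\Big]\le\alpha(X),
$$
Jensen's inequality gives
$$
I(X;U)+I(X;V)=\E\log\frac{R_X(U)^2}{P(U)Q(U+X)}\ge\E\log\alpha(X)^{-2}.
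$$
The variable $X$ takes at most $e^{2W}$ values. List them as $\gamma_1,\gamma_2,\dots$ so that $\alpha(\gamma_i)$ is nonincreasing. Lemma \ref{chang} and (\ref{dim}) give $i\le C(W/\alpha(\gamma_i)^2)^\beta$, whence $\sum_i\alpha(\gamma_i)^{2\beta}\le CW^{\beta+1}$. It remains to use the Gibbs inequality
$$
H(X)\le\E\log\alpha(X)^{-2\beta}+\log\sum_i\alpha(\gamma_i)^{2\beta}.
$$
\end{proof}

In the next proof we show that a short part of a random zero-sum sequence is nearly determined by the remaining terms. We then glue two such sequences along this part. The gluing uses conditionally independent copies, as in the entropy form of the Balog--Szemer\'edi--Gowers lemma \cite{Tao}.

\begin{lem}
\label{moments}
Let $\Lambda$ satisfy (\ref{dim}) with $\beta\ge1$, and put $c=1/(3\beta)$. Let $L\ge4$, and let $n=2^k$ be the power of two with $\sqrt L\le n<2\sqrt L$. Then
$$
B_n(A)\le\exp(CL^{1-c})
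$$
for every nonempty $A\subset\Lambda$ with $|A|\le e^L$.
\end{lem}
\begin{proof}
Let $D=-D$ be a nonempty subset of $A\cup(-A)$, so that $\log|D|\le2L$. Put
$$
g=\sum_{\gamma\in D}\gamma,\qquad \Phi(m)=\log\frac{\|g\|_m}{\|g\|_2}\quad(m\ge2).
$$
The function $\Phi$ is nondecreasing and $0\le\Phi\le L$. For even $m$, the number of sequences in $D^m$ with sum zero is $\|g\|_m^m$.

Let $m$ be a multiple of $n$, and let $(X_1,\dots,X_m)$ be uniformly distributed on these sequences. The variables $X_i$ are exchangeable. The numbers
$$
\eta(j)=H(X_j\mid X_{j+1},\dots,X_m),\qquad 1\le j\le m,
$$
are therefore nondecreasing, and they do not exceed $2L$. For $2j\le m$ we apply Lemma \ref{entropy}, conditionally on $(X_{2j},\dots,X_m)$, with $W=2Lm$ and
$$
X=X_j,\qquad U=X_1+\dots+X_{j-1},\qquad V=-(X_{j+1}+\dots+X_m).
$$
By exchangeability the conditional entropy of $X$ is $\eta(2j-1)$, and each of the two conditional mutual informations is at most $\eta(2j-1)-\eta(j)$. Thus
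$$
\eta(2j-1)\le2\beta\big(\eta(2j-1)-\eta(j)\big)+\lambda_m,\qquad\lambda_m=C\log(Lm).
$$
With $\rho=1-1/(2\beta)$ this gives $\eta(j)-\lambda_m\le\rho\,(\eta(2j)-\lambda_m)$. We iterate $k$ times. Since $\rho^k\le L^{-1/(4\beta\log2)}\le L^{-c}$, we get
\begin{equation}
\label{short}
\eta(m/n)\le\lambda_m+2L^{1-c}.
\end{equation}

Now let $j=m/n$ and $Y=(X_{j+1},\dots,X_m)$, and let $\Sigma$ be the sum of the terms of $Y$. The chain rule gives $H(Y)\ge\log\|g\|_m^m-j\eta(j)$. Since $\Sigma=-(X_1+\dots+X_j)$, we have $H(\Sigma)\le j\log|D|$. Let $Y'$ be a copy of $Y$ which is conditionally independent of $Y$ given $\Sigma$. Then $(Y,-Y')$ is a zero-sum sequence in $D^{2(m-j)}$, so
$$
\log\|g\|_{2(m-j)}^{2(m-j)}\ge H(Y,Y')=2H(Y)-H(\Sigma)\ge2\log\|g\|_m^m-2j\eta(j)-j\log|D|.
$$
As $\|g\|_2^2=|D|$, this says that $(m-j)\Phi(2(m-j))\ge m\Phi(m)-j\eta(j)$. Hence
\begin{equation}
\label{double}
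\Phi(m)\le\Big(1-\frac1n\Big)\Phi(2m)+\frac1n\,\eta(m/n).
\end{equation}
Let $l=\lceil n\log L\rceil$. For $m=n,2n,\dots,2^{l-1}n$ the right-hand side of (\ref{short}) is at most $C\sqrt L\log L+2L^{1-c}\le CL^{1-c}$, because $c\le1/3$. Using (\ref{double}) for these $m$ we obtain
\begin{equation}
\label{flat}
\Phi(n)\le(1-1/n)^lL+CL^{1-c}\le CL^{1-c}.
\end{equation}

Finally, let $h\in\Pol_A$ and $\|h\|_2=1$. For integers $0\le i\le2L$ let $h_i$ be the part of $h$ with spectrum $A_i=\{2^{-i-1}<|\hat h|\le2^{-i}\}$. The rest of $h$ has uniform norm at most $1$. Since $n$ is even, $\|h_i\|_n\le2^{-i}\|g\|_n$, where $g$ corresponds to $D=A_i\cup(-A_i)$. Moreover $|D|\le2\cdot4^{i+1}$. By (\ref{flat}) we have $\|h_i\|_n\le3\exp(CL^{1-c})$, and summation over $i$ gives the assertion.
\end{proof}

We turn to the uniform norm. Multiplication by $f$ on $L_2(G)$ has the matrix $(\hat f(T-S))_{S,T\in\Gamma}$ and the norm $\|f\|_\infty$. We shall remove the phases from this matrix by multiplying it, entry by entry, by a suitable kernel.

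\begin{defn}
Let $\mathcal S,\mathcal T$ be finite subsets of $\Gamma$. On complex kernels $K(S,T)$, $S\in\mathcal S$, $T\in\mathcal T$, let $\|\cdot\|_*$ be the norm whose unit ball is the convex hull of the kernels $\xi(S)\zeta(T)$ with $|\xi|=|\zeta|=1$.
\end{defn}

\begin{rem}
\label{schur}
This norm is submultiplicative under entrywise products. If $F$ is the Fourier transform of a complex measure $\nu$ on $\mathbb{R}^m$, then every kernel of the form $F(y(T)-y'(S))$ has norm at most the total variation of $\nu$. Finally, for probability measures $P$ on $\mathcal S$ and $Q$ on $\mathcal T$ and a trigonometric polynomial $f$,
\begin{equation}
\label{form}
\Big|\sum_{S,T}\hat f(T-S)\sqrt{P(S)Q(T)}\,K(S,T)\Big|\le\|K\|_*\|f\|_\infty.
\end{equation}
Indeed, for $K(S,T)=\xi(S)\zeta(T)$ the sum equals $\int fg_1g_2$, where $g_1=\sum_S\sqrt{P(S)}\,\xi(S)S$ and $g_2=\sum_T\sqrt{Q(T)}\,\zeta(T)\overline T$ have $L_2$-norm one.
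\end{rem}

We regard vectors in $\mathbb{C}^A$ as functions on $\Gamma$ vanishing outside $A$, and write $|\cdot|$ for their Euclidean norm.

\begin{lem}
\label{kernel}
Let $A\subset\Gamma$ be finite and nonempty, $n\ge2$ and $R>0$. Let $y':\mathcal S\to\mathbb{C}^A$ and $y:\mathcal T\to\mathbb{C}^A$ be arbitrary maps. Put $\Delta=\Delta(S,T)=y(T)-y'(S)$ and
$$
K_0(S,T)=\Delta_{T-S}\,e^{-|\Delta|^2}.
$$
Then there is a kernel $K_1$ such that $\|K_1\|_*\le2R$ and, for all $S,T$,
$$
|K_0(S,T)-K_1(S,T)|\le4R\big(\sqrt n\,B_n(A)/R\big)^n.
$$
\end{lem}
\begin{proof}
We use the triangular wave familiar from proofs of Bernstein's inequality,
$$
\chi(t)=\frac{8R}{\pi^2}\sum_{k=0}^\infty\frac{(-1)^k}{(2k+1)^2}\sin\frac{(2k+1)\pi t}{2R}.
$$
The moduli of its coefficients sum to $R$, and $\chi(t)=t$ for $|t|\le R$. In particular $|\chi(t)-t|\le2R^{1-n}|t|^n$ for all real $t$. Let $h_{S,T}=\sum_{\gamma\in A}\Delta_\gamma\gamma$. Then $\Delta_{T-S}=\int_Gh_{S,T}(x)S(x)\overline{T(x)}\,dx$. Define
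$$
K_1(S,T)=e^{-|\Delta|^2}\int_G\big[\chi(\re h_{S,T}(x))+i\chi(\im h_{S,T}(x))\big]S(x)\overline{T(x)}\,dx.
$$
For fixed $x$, the number $h_{S,T}(x)$ is a function of $T$ minus a function of $S$. By Remark \ref{schur} the expression in brackets has $\|\cdot\|_*$-norm at most $2R$. The kernels $S(x)\overline{T(x)}$ and $e^{-|\Delta|^2}$ have norm at most $1$, the second being a Gaussian characteristic function of $\Delta$. Thus $\|K_1\|_*\le2R$. Moreover
$$
|K_0-K_1|\le4R^{1-n}\|h_{S,T}\|_n^n\,e^{-|\Delta|^2}\le4R^{1-n}B_n(A)^n|\Delta|^ne^{-|\Delta|^2},
$$
and $t^ne^{-t^2}\le n^{n/2}$ for $t\ge0$.
\end{proof}

For a set $A$ of $N$ elements let
$$
\langle A\rangle=\Big\{\sum_{\gamma\in A}m_\gamma\gamma:\ m_\gamma\in\mathbb{Z},\ |m_\gamma|\le N\Big\}.
$$
The next theorem assumes nothing about the spectrum of $f$.

\begin{thm}
\label{lower}
Let $f$ be a trigonometric polynomial, let $A$ be a set of $N\ge1$ elements of its spectrum, and let $M$ be the number of elements of the spectrum lying in $\langle A\rangle$. Put $L=\log(1000N)$ and $\sigma^2=\sum_{\gamma\in A}|\hat f(\gamma)|^2$. Then there is a set $A'\subset A$ such that $\sum_{\gamma\in A'}|\hat f(\gamma)|^2\ge\sigma^2/2$ and, for every $n\ge2$,
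\begin{equation}
\label{lowest}
\sigma\sqrt{1+d(A')}\le C\,L^{3/2}\sqrt n\,M^{1/(2n)}B_n(A)\,\|f\|_\infty.
\end{equation}
\end{thm}
\begin{proof}
For $\gamma\in A$ write $\hat f(\gamma)=\sigma\omega_\gamma\sqrt{\mu(\gamma)}$, where $|\omega_\gamma|=1$ and $\mu$ is a probability measure on $A$. Among the subsets of $A$ of $\mu$-measure at least $1/2$ choose $A'$ with the least value of $k=d(A')$.

Let $X_1,X_2,\dots$ be independent with law $\mu$, and let $S_j=X_1+\dots+X_j$. For $1\le j\le q$ each of $S_j,S_{j+1}$ takes at most $e^{2qL}$ values. By Lemma \ref{chang} there is an absolute constant $C_1\ge1$ such that the affinity $\alpha$ of their laws satisfies
\begin{equation}
\label{periods}
d(\{\alpha\ge e^{-6}\})\le C_1qL.
\end{equation}
If $k\le2C_1L$, then (\ref{lowest}) follows from $\sigma\le\|f\|_\infty$. From now on let $k>2C_1L$ and $q=\lfloor k/(2C_1L)\rfloor$. Then $q\ge k/(4C_1L)$, $C_1qL<k$ and $q+1\le N$.

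The numbers $H(X_1\mid S_j)$ lie in $[0,L]$, so we can fix $1\le j\le q$ with
$$
H(X_1\mid S_{j+1})-H(X_1\mid S_j)\le L/q.
$$
Let $P,Q$ be the laws of $S_j,S_{j+1}$, with supports $\mathcal S,\mathcal T$ and affinity $\alpha$. By (\ref{periods}) and the minimality of $k$,
\begin{equation}
\label{half}
\mu(\{\alpha\ge e^{-6}\})<1/2.
\end{equation}
For $S\in\mathcal S$ and $T\in\mathcal T$ define unit vectors in $\mathbb{R}^A$ by
\begin{align*}
u(S)_\gamma&=\Prob(X_1=\gamma\mid S_j=S)^{1/2},\\
v(T)_\gamma&=\Prob(X_1=\gamma\mid S_{j+1}=T)^{1/2}=\Big(\frac{\mu(\gamma)P(T-\gamma)}{Q(T)}\Big)^{1/2}.
\end{align*}
The squared Hellinger distance $|u-v|^2$ is at most the relative entropy $\sum_\gamma u_\gamma^2\log(u_\gamma^2/v_\gamma^2)$. Since $X_1,S_j,S_{j+1}$ is a Markov chain, we get
\begin{equation}
\label{stable}
\E|v(S_{j+1})-u(S_j)|^2\le I(X_1;S_j\mid S_{j+1})=H(X_1\mid S_{j+1})-H(X_1\mid S_j)\le\frac Lq.
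\end{equation}

Put $\kappa=\sqrt{q/(10L)}$. We apply Lemma \ref{kernel} with
$$
\Delta(S,T)_\gamma=\kappa\,\bar\omega_\gamma\big(v(T)_\gamma-u(S)_\gamma\big),\qquad R=\sqrt n\,M^{1/(2n)}B_n(A).
$$
It gives kernels $K_0,K_1$ with $\|K_1\|_*\le2R$ and $|K_0-K_1|\le4R/\sqrt M$.

We also need a cut-off. The function $\theta=\mathbf 1_{[-L-1,-6]}*\mathbf 1_{[0,1]}$ takes values in $[0,1]$, equals $1$ on $[-L,-6]$ and vanishes on $[-5,\infty)$. By the Cauchy--Schwarz inequality and Plancherel's theorem, it is the Fourier transform of a measure of total variation at most $\sqrt L$. Hence the kernel
$$
\Theta(S,T)=\theta\big(\log Q(T)-\log P(S)\big)
$$
satisfies $\|\Theta\|_*\le\sqrt L$. We shall estimate from both sides the number
$$
\Omega=\sum_{S,T}\hat f(T-S)\sqrt{P(S)Q(T)}\;\Theta(S,T)K_0(S,T).
$$

Since $j+1\le N$, we have $\mathcal T-\mathcal S\subset\langle A\rangle$, and therefore
$$
\sum_{S,T}|\hat f(T-S)|\sqrt{P(S)Q(T)}=\sum_{\gamma\in\langle A\rangle}|\hat f(\gamma)|\alpha(\gamma)\le\sqrt M\,\|f\|_\infty.
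$$
Replacing $K_0$ by $K_1$ thus changes $\Omega$ by at most $4R\|f\|_\infty$. By (\ref{form}),
\begin{equation}
\label{above}
|\Omega|\le(2R\sqrt L+4R)\|f\|_\infty\le4R\sqrt L\,\|f\|_\infty.
\end{equation}

Now we prove the lower estimate. Only the pairs with $T=S+\gamma$, $\gamma\in A$, contribute to $\Omega$. For such a pair the phases cancel, and the formula for $v$ gives
$$
\hat f(\gamma)\sqrt{P(S)Q(T)}\,\Delta(S,T)_\gamma=\sigma\kappa\,\mu(\gamma)P(S)\Big(1-\frac{u(S)_\gamma}{v(T)_\gamma}\Big).
$$
Put $X=X_{j+1}$ and
$$
Y=\frac{u(S_j)_X^2}{\mu(X)},\qquad Z=\frac{\mu(X)}{v(S_{j+1})_X^2}=\frac{Q(S_{j+1})}{P(S_j)}.
$$
Writing $\Delta$ for $\Delta(S_j,S_{j+1})$, we obtain
\begin{align*}
\frac{\Omega}{\sigma\kappa}&=\E\Big[\theta(\log Z)\,e^{-|\Delta|^2}\big(1-\sqrt{YZ}\big)\Big]\\
&\ge\Prob(e^{-L}\le Z\le e^{-6})-\E|\Delta|^2-e^{-5/2}\,\E\sqrt Y.
\end{align*}
By (\ref{stable}) we have $\E|\Delta|^2\le1/10$. As $X$ is independent of $S_j$, we have $\E Y=1$, and so $\E\sqrt Y\le1$. Next, $Z\ge\mu(X)$ implies
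$$
\Prob(Z<e^{-L})\le Ne^{-L}=1/1000.
$$
Finally $\E(\sqrt Z\mid X=\gamma)=\alpha(\gamma)$. Hence (\ref{half}) and Markov's inequality give
$$
\Prob(Z>e^{-6})\le1/2+e^3e^{-6}.
$$
Altogether
$$
\frac{\Omega}{\sigma\kappa}\ge\frac12-e^{-3}-\frac1{1000}-\frac1{10}-e^{-5/2}>\frac14.
$$
Since $\kappa^2\ge k/(40C_1L^2)$, comparison with (\ref{above}) proves (\ref{lowest}).
\end{proof}

\begin{rem}
The test vectors $\sqrt P,\sqrt Q$ play the role of the eigenfunctions of Hamming balls in the covering argument of Navon and Samorodnitsky \cite{NS}. The choice of $j$ uses the entropy increments of Kaimanovich and Vershik \cite{KV}. The conclusion resembles the theorem of Dinur, Friedgut, Kindler and O'Donnell \cite{DFKO}, by which bounded functions of low degree on the discrete cube essentially depend on few coordinates. Here neither coordinates nor a degree are given.

The factor $B_n(A)$ cannot be dropped. Let $f(x,y)=y_x$, where $x\in\{\pm1\}^m$ and $y$ is a vector of $2^m$ signs indexed by $\{\pm1\}^m$. Then $\|f\|_\infty=1$, and $f$ has $4^m$ nonzero coefficients, all of modulus $2^{-m}$. Any half $A'$ of its spectrum $A$ has $d(A')\ge2^{m-1}$. On the other hand, $A$ is a union of $2^m$ independent sets, so $B_L(A)\le C\sqrt{L2^m}$. For this polynomial (\ref{lowest}) with $n=L$ is sharp up to a power of $L$.
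\end{rem}

\begin{cor}
\label{signs}
Let $f$ have spectrum $A$ with $|A|=N\ge1$, and let $L=\log(1000N)$. Then
$$
[\![f]\!]\le CL^3B_L(A)\|f\|_\infty.
$$
In particular, if $p\ge1$, $0\notin A$ and $\tau_{\varphi_p}(\re h)\le K\|h\|_2$ for all $h\in\Pol_A$, then
$$
[\![f]\!]\le C_pKL^{3+1/p}\|f\|_\infty.
$$
\end{cor}
\begin{proof}
We use the inequality $[\![h]\!]\le C\sqrt{1+d(A')}\,\|h\|_2$ for $h\in\Pol_{A'}$, due to Rodr\'{\i}guez-Piazza; see \cite[Th. 3.4]{LLQR}. Apply Theorem \ref{lower} with $n=L$, noting that $M\le N$. It splits off a set which carries at least half of $\sum_A|\hat f|^2$, and the corresponding part $h$ of $f$ satisfies $[\![h]\!]\le CL^2B_L(A)\|f\|_\infty$. Repeat this with the same $f$ and $n$ and with the remaining subset of $A$. After at most $\lceil\log_2N\rceil$ steps the remaining coefficients have $\ell_2$-norm at most $\|f\|_2/\sqrt N$, and hence $\ell_1$-norm at most $\|f\|_\infty$. The triangle inequality gives the first assertion.

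Under the assumption of the second one, the equivalence of norms from \cite{Z} gives $\|h\|_{\psi_p}\le C_pK\|h\|_2$ on $\Pol_A$. Therefore $B_L(A)\le C_pKL^{1/p}$.
\end{proof}

\begin{thm}
\label{main}
Let $1\le r<2$ and let $\Lambda$ be an $r$-Rider subset of a discrete abelian group. Then $\Lambda$ is $s$-Sidon for every $s>r$. More precisely, put $c=(2-r)/(3r)$. There is a constant $C=C(\Lambda,r)$ such that, for all $f\in\Pol_\Lambda$ with $\|f\|_\infty\le1$ and all $0<\varepsilon<1$,
\begin{equation}
\label{distr}
\big|\{\gamma:\ |\hat f(\gamma)|>\varepsilon\}\big|\le C\varepsilon^{-r}\exp\big(C(\log(1/\varepsilon))^{1-c}\big).
\end{equation}
\end{thm}
\begin{proof}
The set $\Lambda$ satisfies (\ref{dim}) with $\beta=r/(2-r)$, and $c=1/(3\beta)$. Fix an integer $i\ge0$ for which the set
$$
A=\{\gamma:\ 2^{-i-1}<|\hat f(\gamma)|\le2^{-i}\}
$$
is nonempty. We use the notation of Theorem \ref{lower}. By Parseval's identity $N\le4^{i+1}$, so $L\le C(i+1)$.

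Let us estimate $M$. If $J\subset\langle A\rangle$ is quasi-independent, then its $2^{|J|}$ subset sums are distinct and lie in a set of at most $(2|J|N+1)^N$ elements. Hence $|J|\le CN^2$, and (\ref{dim}) gives
$$
M\le|\Lambda\cap\langle A\rangle|\le CN^{2\beta}\le e^{CL}.
$$
Take $n$ as in Lemma \ref{moments}. Then $M^{1/(2n)}\le\exp(C\sqrt L)$ and $B_n(A)\le\exp(CL^{1-c})$. Theorem \ref{lower} therefore gives
$$
\sigma^2\big(1+d(A')\big)\le\exp(CL^{1-c}).
$$
Here $\sigma^2\ge4^{-i-1}N$. Since $A'$ carries at least half of $\sigma^2$, we have $|A'|\ge N/8$. By (\ref{dim}) it follows that $1+d(A')\ge(N/(8C_0))^{1/\beta}$. As $1+1/\beta=2/r$, we conclude that
$$
N\le2^{ir}\exp\big(C(i+1)^{1-c}\big).
$$
Summation over $0\le i<\log_2(1/\varepsilon)$ gives (\ref{distr}). For $s>r$ we also get
$$
\sum_\gamma|\hat f(\gamma)|^s\le\sum_{i=0}^\infty2^{-i(s-r)}\exp\big(C(i+1)^{1-c}\big),
$$
and the last sum is finite and does not depend on $f$.
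\end{proof}

\begin{cor}
\label{char}
Let $1\le r<2$, $\beta=r/(2-r)$, $p\ge2$ and $\Lambda\subset\Gamma\setminus\{0\}$. The following conditions are equivalent:\\
1. $\Lambda$ is $s$-Sidon for every $s>r$;\\
2. $\Lambda$ is $s$-Rider for every $s>r$;\\
3. for every $b>\beta$ there is $C_b$ such that $|A|\le C_b\,d(A)^b$ for all finite $A\subset\Lambda$;\\
4. for every $1<t<p\beta/(p\beta-1)$ there is $C_t$ such that $\tau_{\varphi_p}(\re f)\le C_t\|\hat f\|_t$ for all $f\in\Pol_\Lambda$.

Moreover, the union of two $r$-Sidon subsets of $\Gamma$ is $s$-Sidon for every $s>r$. Thus the Sidon exponent of a union of two sets is the larger of their Sidon exponents.
\end{cor}
\begin{proof}
Conditions 2, 3 and 4 are equivalent by the characterizations (\ref{dim}) and (\ref{hoef}), applied to each exponent in $(r,2)$. Condition 1 implies condition 2 by averaging over signs, and the converse follows from Theorem \ref{main}. If two sets satisfy (\ref{dim}), then their union satisfies it with the sum of the two constants. Theorem \ref{main} then applies to the union.
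\end{proof}

We close with an arithmetic example which lies outside the range of \cite{LRP}.

\begin{exa}
Let $\ell_1,\dots,\ell_m$ be distinct primes, $m\ge2$, and let
$$
\Lambda=\{\ell_1^{a_1}\cdots\ell_m^{a_m}:\ a_1,\dots,a_m\ge0\}\subset\mathbb{Z}.
$$
The Rider property of such sets is known (see \cite{FQQ} for the Furstenberg set $\{2^a3^b\}$), and it is easy to check. On a finite set $A\subset\Lambda$ one of the exponents $a_i$ takes at least $|A|^{1/m}$ values. Choose one element of $A$ for each of these values. The chosen elements are quasi-independent, because in a signed sum the term containing the lowest power of $\ell_i$ cannot cancel. Hence $|A|\le d(A)^m$, and $\Lambda$ is $2m/(m+1)$-Rider.

By Theorem \ref{main}, $\Lambda$ is $s$-Sidon for every $s>2m/(m+1)$. On the other hand, $|\Lambda\cap[1,x]|$ has order $(\log x)^m$, while an $s$-Rider set has at most $C(\log x)^{s/(2-s)}$ elements in $[1,x]$; see \cite[Prop. 1.6]{LQR}. The Sidon exponent of $\Lambda$ is therefore exactly $2m/(m+1)$. In particular, the inequality
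$$
\Big(\sum_{a,b\ge0}|c_{ab}|^s\Big)^{1/s}\le C_s\sup_{x\in\mathbb{R}}\Big|\sum_{a,b\ge0}c_{ab}\exp(i2^a3^bx)\Big|
$$
holds for all finitely supported $(c_{ab})$ when $s>4/3$, and it fails when $s<4/3$.
\end{exa}

\end{document}
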